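# Exponential Error Rates and Exact Recovery for the Local LP on Noisy Stable Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Reddy, Sontag and Vijayaraghavan showed that the local LP relaxation approximately recovers the MAP solution of a stable Potts model after random noise is added to it. Their error bound decays inversely with the signal-to-noise ratio and grows polynomially with the number of labels. Under a weaker hypothesis, we prove that the error decays exponentially in the squared signal-to-noise ratio, with the best possible constant in the exponent. This gives the sharp worst-case threshold for exact recovery by the LP. For Gaussian noise on the node costs, the LP is within a factor $e$ of the minimax risk on every graph. We also bound the distance from the LP solution to the MAP solution of the *noisy* instance, with an exponent that grows linearly in the girth. Finally, with slightly more stability and bounded edge noise, shrinking the edge weights removes all dependence on the degree.

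## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. MAP inference in a ferromagnetic Potts model, or uniform metric labeling (Kleinberg and Tardos, 2002), asks for a labeling $x:V\to[k]$ that minimizes

$$\sum_{u\in V}c(u,x(u))+\sum_{uv\in E}w(u,v)\,\mathbb 1[x(u)\ne x(v)].$$

Although the problem is NP-hard, its local LP relaxation is often correct on almost every vertex of a practical instance. Lang et al. (2021a) explained this by modeling the observed instance as a noisy copy of a latent instance that is *$(2,1,\psi)$-expansion stable*. Here $\psi$ is the additive change in node costs that the latent solution $\bar x$ can withstand. The noise is sub-Gaussian, with parameters $\sigma_{u,i}$ on costs and $\gamma_{u,v}$ on weights. Their main result (Theorem 6.2 there) is that, with high probability, the LP solution $\hat x$ satisfies

$$\tfrac12\|\hat x_V-\bar x_V\|_1\le\frac{2c_0}{\psi}\sqrt{nk}\,\sqrt{\sum_{u,i}\sigma_{u,i}^2+k^2\sum_{uv}\gamma_{u,v}^2}\tag{1}$$

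for a universal constant $c_0$. This bound is informative only if $\psi$ exceeds the noise by a factor polynomial in $k$. It never gives exact recovery, and it does not separate the errors caused by noise from those caused by relaxation.

*How much noise can the local LP tolerate, and how much of its error is due to the relaxation?*

The table compares the two analyses on a $d$-regular graph with uniform noise parameters $\sigma,\gamma$. We write $s^2=2\sigma^2+d\gamma^2$. Our error fractions are expectations; tail bounds appear in Section 5.

| | Lang et al. (2021a) | This paper |
|---|---|---|
| Fraction of errors | $O\big(k\sqrt{\sigma^2+dk\gamma^2}/\psi\big)$ | $(k-1)e^{-\psi^2/(2s^2)}$ |
| $\psi$ sufficient for error fraction $\delta$ | $O\big(k\sqrt{\sigma^2+dk\gamma^2}/\delta\big)$ | $s\sqrt{2\ln(k/\delta)}$ |
| $\psi$ sufficient for exact recovery | not addressed | $(1+\varepsilon)s\sqrt{2\ln(nk)}$ |

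For example, take $d=4$, $k=5$ and $\sigma=\gamma=\psi/10$. The earlier bound on the error fraction exceeds $1$, while ours is below $0.001$.

**Technical contributions.**

- In Section 4, we extract from the latent instance one bounded dual certificate that stays valid for every choice of costs and nonnegative weights. It reduces recovery to one scalar margin per vertex.
- In Section 5, we prove the exponential rate and exact recovery (Theorem 5.2). We also strengthen (1) for arbitrary non-uniform noise (Theorem 5.3).
- In Section 6, we prove matching lower bounds. They apply to all estimators under node noise, and to the LP under node and edge noise.
- In Section 7, we compare the LP solution with the observed MAP solution. The LP can be tight even when the latent labeling cannot be recovered.
- In Section 8, we give a degree-free guarantee for any stability factor larger than $2$.

## 2 Related work

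**Perturbation stability.** Stability was introduced by Bilu and Linial (2012). LP relaxations are exact on sufficiently stable instances of multiway cut (Makarychev et al., 2014) and of Potts models (Lang et al., 2018). Lang et al. (2019) treat instances with stable blocks, and Lang et al. (2021b) show that $\alpha$-expansion solves a perturbed instance exactly. The noisy stable model is due to Lang et al. (2021a), as are expansion stability and the link between curvature and dual margins on the latent instance. We know of no later improvement of (1).

**Exponential rates for convex relaxations.** For semidefinite relaxations of block models, the polynomial rates of Guédon and Vershynin (2016) were made exponential, and then sharp, by Fei and Chen (2019, 2020). Guo et al. (2026) study logarithmically many communities. We borrow from Fei and Chen (2020) the idea of using a dual certificate of the ground truth to control a whole sublevel set. Their certificate is explicit because the planted instance has block structure. Our latent instance is arbitrary, so we must show that a certificate exists whose dependence on the noise is linear, local and bounded.

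**Covers and girth.** The description of LP solutions by graph covers comes from coding theory (Vontobel and Koetter, 2005); see Ruozzi and Tatikonda (2013) for general MAP problems. Locally tree-like structure has been used to analyze LP decoding (Arora et al., 2009) and the independent set LP with random weights (Sanghavi and Shah, 2005). We use covers to compare the LP with an optimum that is itself changed by the noise.

## 3 Preliminaries

Throughout, $G$ is simple, $k\ge2$ and $\psi>0$. An instance is a pair $\theta=(c,w)$ with $w\ge0$. The latent instance $\bar\theta=(\bar c,\bar w)$ has positive weights and MAP solution $\bar x$.

A point $x$ of the *local polytope* $L(G)$ consists of a distribution $x_u$ on $[k]$ for each vertex and a coupling $x_{uv}$ of $x_u$ and $x_v$ for each edge. Labelings are its integral points. The local LP minimizes

$$\langle\theta,x\rangle=\sum_{u,i}c(u,i)x_u(i)+\sum_{uv\in E}w(u,v)\sum_{i\ne j}x_{uv}(i,j)$$

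over $L(G)$. We use the standard fact that the minimum of $\sum_{i\ne j}x_{uv}(i,j)$ over all couplings is $\frac12\|x_u-x_v\|_1$.

**Definition 3.1 (Recovery error).** For $x\in L(G)$ and a labeling $h$, let

$$\operatorname{err}(x,h)=\tfrac12\|x_V-h_V\|_1=\sum_u\big(1-x_u(h(u))\big),$$

where $x_V$ collects the vertex distributions. We abbreviate $\operatorname{err}(x)=\operatorname{err}(x,\bar x)$.

Let $U_i=\{u:\bar x(u)\ne i\}$. An *expansion* of $\bar x$ relabels a nonempty set $S\subseteq U_i$ with $i$. Let $E_i^+(S)$ be the set of edges that this move newly cuts, and $E_i^-(S)$ the set of edges that cease to be cut.

**Definition 3.2 (Expansion stability; Lang et al., 2021a, for $\beta=2$).** The instance $\bar\theta$ is *$(\beta,1,\psi)$-expansion stable* if its MAP solution $\bar x$ is unique and is strictly better than each of its expansions in every instance $(c',w')$ with $\bar c\le c'\le\bar c+\psi$ and $\bar w/\beta\le w'\le\bar w$.

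Add $\psi$ to the costs of the labels used by $\bar x$, and divide the weights of its uncut edges by $\beta$. The definition then gives, for all $i$ and $S\subseteq U_i$,

$$\sum_{u\in S}\big(\bar c(u,i)-\bar c(u,\bar x(u))\big)+\tfrac1\beta\bar w(E_i^+(S))-\bar w(E_i^-(S))\ge\psi|S|.\tag{2}$$

## 4 Curvature and a certificate that survives noise

Most of our results need only the following property.

**Definition 4.1 (Curvature).** The instance $\bar\theta$ is *$\psi$-curved* if $\langle\bar\theta,x-\bar x\rangle\ge\psi\operatorname{err}(x)$ for all $x\in L(G)$.

Every $(2,1,\psi)$-expansion stable instance is $\psi$-curved. This is Theorem 5.2 of Lang et al. (2021a), and Appendix A includes a short derivation. Curvature is a weaker condition: on a tree, where the LP is exact, it requires no multiplicative stability.

**Theorem 4.2 (One certificate for all weights).** Let $\bar\theta$ be $\psi$-curved. There are numbers $f_{uv}(i)\in[-1,1]$, indexed by ordered adjacent pairs and labels, such that $f_{uv}(\bar x(u))=0$ and

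$$f_{uv}(i)+f_{vu}(j)\le\mathbb 1[i\ne j]-\mathbb 1[\bar x(u)\ne\bar x(v)]\qquad\text{for all }i,j.\tag{3}$$

For any instance $\theta=(c,w)$, define the *margins*

$$m_u^\theta(i)=c(u,i)-c(u,\bar x(u))+\sum_{v:\,uv\in E}w(u,v)f_{uv}(i).$$

Then $m^{\bar\theta}_u(i)\ge\psi$ whenever $i\ne\bar x(u)$. Moreover, for every $\theta$ and every $x\in L(G)$,

$$\langle\theta,x-\bar x\rangle\ge\sum_{u,i}m_u^\theta(i)\,x_u(i).\tag{4}$$

*Proof (sketch).* Write $\frac12\|x_u-x_v\|_1$ as a maximum of linear functions and apply the minimax theorem. The resulting dual variables are measured per unit of edge weight, so their feasibility condition (3) does not involve the weights.

The complete proof is in Appendix A. Note that $m_u^\theta(\bar x(u))=0$.

**Corollary 4.3 (Margins control the error).** Let $M_u=\min_{i\ne\bar x(u)}m_u^\theta(i)$. Suppose that $x\in L(G)$ satisfies $\langle\theta,x\rangle\le\langle\theta,\bar x\rangle$, and put $y_u=1-x_u(\bar x(u))$. Then

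$$\sum_uM_uy_u\le0,\qquad\text{and}\qquad \operatorname{err}(x)\le\sum_u(1-\lambda M_u)_+\quad\text{for all }\lambda\ge0.\tag{5}$$

*Proof.* The first inequality follows from (4). It gives $\operatorname{err}(x)=\sum_uy_u\le\sum_uy_u(1-\lambda M_u)$, and each $y_u$ lies in $[0,1]$. ∎

A vertex whose margin stays above $1/\lambda$ contributes nothing to this bound. The proof of (1), by contrast, pays for the noise at every vertex and edge.

## 5 Exponential recovery in the generative model

A random variable $X$ is sub-Gaussian with parameter $\sigma$ if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Squared parameters add over independent sums. A deviation of $t$ from the mean in a given direction has probability at most $e^{-t^2/(2\sigma^2)}$.

**Generative model.** We use the noise model of Lang et al. (2021a). The observed instance is $\hat\theta=(\hat c,\hat w)=(\bar c+\tilde c,\bar w+\tilde w)$, where:

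1. The variables $\tilde c(u,i)$ and $\tilde w(u,v)$ are independent and have mean zero.
2. They are sub-Gaussian with parameters $\sigma_{u,i}$ and $\gamma_{u,v}$, respectively.
3. The observed weights $\hat w$ are nonnegative.

Define the local noise levels

$$s_u^2=\max_{i\ne\bar x(u)}\big(\sigma_{u,i}^2+\sigma_{u,\bar x(u)}^2\big)+\sum_{v:\,uv\in E}\gamma_{u,v}^2,\qquad s=\max_us_u.$$

We bound the random variable

$$\mathrm{Err}=\max\{\operatorname{err}(x):x\in L(G),\ \langle\hat\theta,x\rangle\le\langle\hat\theta,\bar x\rangle\}.$$

It dominates the error of every LP solution, every observed MAP solution, and every solution of a tighter relaxation. From now on, $m_u(i)$ and $M_u$ denote the margins of $\hat\theta$. The certificate $f$ depends only on $\bar\theta$, so it is not random.

**Lemma 5.1 (Margins concentrate).** Let $\bar\theta$ be $\psi$-curved. Fix a labeling $h$ and let $A_h=\{u:h(u)\ne\bar x(u)\}$. Then $m(h)=\sum_um_u(h(u))$ has mean at least $\psi|A_h|$ and is sub-Gaussian with squared parameter $2\sum_{u\in A_h}s_u^2$. If $A_h=\{u\}$, it is sub-Gaussian with squared parameter $s_u^2$.

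*Proof.* Margins are linear in the instance, so the bound on the mean follows from Theorem 4.2. Each $u\in A_h$ contributes the node noise $\tilde c(u,h(u))-\tilde c(u,\bar x(u))$. The coefficient of $\tilde w(u,v)$ is $f_{uv}(h(u))+f_{vu}(h(v))$, whose absolute value is at most $j=|\{u,v\}\cap A_h|$. We have $j^2\le2j$ in general, and $j^2=j$ if $|A_h|=1$. ∎

**Theorem 5.2 (Exponential rate and exact recovery).** Let $\bar\theta$ be $(2,1,\psi)$-expansion stable, or more generally $\psi$-curved. Then

$$\mathbb E[\mathrm{Err}]\le n(k-1)e^{-\psi^2/(2s^2)}\qquad\text{and}\qquad\mathbb P[\mathrm{Err}>0]\le n(k-1)e^{-\psi^2/(2s^2)}.$$

Furthermore, for every integer $\ell\ge1$,

$$\mathbb P[\mathrm{Err}\ge\ell]\le\Big(\frac{e\,n(k-1)}{\ell}\,e^{-\psi^2/(4s^2)}\Big)^{\ell}.$$

*Proof.* Let $\lambda=\psi/s^2$ and $R=\sum_u\sum_{i\ne\bar x(u)}e^{-\lambda m_u(i)}$. Since $(1-t)_+\le e^{-t}$, (5) gives $\mathrm{Err}\le R$. If $\mathrm{Err}>0$, then (5) forces some $M_u\le0$, and so $R\ge1$. By Lemma 5.1, each term of $R$ has expectation at most

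$$e^{-\lambda\psi+\lambda^2s^2/2}=e^{-\psi^2/(2s^2)}.$$

This proves the first two bounds.

Now suppose that $\mathrm{Err}\ge\ell$. Take a point attaining $\mathrm{Err}$, and scale its vector $y$ down to have sum $\ell$. A vector in $[0,1]^V$ with sum $\ell$ is a convex combination of indicators of $\ell$-element sets. By (5), one of these sets $A$ has $\sum_{u\in A}M_u\le0$. Hence $m(h)\le0$ for some labeling $h$ with $|A_h|=\ell$.

There are $\binom n\ell(k-1)^\ell\le(en(k-1)/\ell)^\ell$ such labelings. For each of them, Lemma 5.1 gives $\mathbb P[m(h)\le0]\le e^{-\ell\psi^2/(4s^2)}$. A union bound finishes the proof. ∎

When $\mathrm{Err}=0$, the labeling $\bar x$ is the unique LP solution, so no rounding is needed.

Theorem 5.2 uses the largest local noise level, whereas (1) uses a sum. The next theorem covers the case where a few vertices are much noisier than the rest.

**Theorem 5.3 (Non-uniform noise).** Let $\bar\theta$ be $\psi$-curved. For every $t>0$, with probability at least $1-e^{-t}$,

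$$\mathrm{Err}\le\frac2\psi\sqrt{n\ln k+t}\,\sqrt{\sum_us_u^2}.$$

In addition,

$$\mathbb E[\mathrm{Err}]\le\frac{6\sqrt{\ln k}}{\psi}\sum_us_u\min\big\{1,\ ke^{-\psi^2/(8s_u^2)}\big\}.$$

The proof is in Appendix B. Since $\sum_us_u^2\le\sum_{u,i}\sigma_{u,i}^2+2\sum_{uv}\gamma_{u,v}^2$, the first bound replaces $\sqrt k$ by $\sqrt{\ln k}$ and $k^2$ by $2$ in (1), for all noise parameters.

## 6 Optimality of the rate

We first consider Gaussian node noise. Let $Z_1,\dots,Z_k$ be independent standard Gaussians, and let

$$p_k=\mathbb P\Big[\psi+\sigma\min_{i\ge2}Z_i\le\sigma Z_1\Big].$$

This is the error probability at an isolated vertex whose best label leads all others by $\psi$.

**Theorem 6.1 (The LP is minimax up to a factor $e$).** Fix any graph $G$. Let $\tilde w=0$ and $\tilde c(u,i)\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

1. On every $\psi$-curved instance, $\mathbb E[\mathrm{Err}]\le e\,np_k$ and $\mathbb P[\mathrm{Err}=0]\ge(1-p_k)^n$.
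2. For every estimator that maps $\hat\theta$ to a point of $L(G)$, the supremum of its expected error over $(2,1,\psi)$-expansion stable instances on $G$ is at least $np_k$. The infimum of its probability of returning $\bar x$ is at most $(1-p_k)^n$.

*Proof (sketch).* For the upper bound, use log-concavity in (5) instead of the exponential moment. For the lower bound, choose $\bar x$ at random and use small weights that reveal nothing about it.

Thus the LP is exactly minimax for exact recovery. Also, as $k\to\infty$, the worst-case error fraction tends to $0$ if $\psi\ge(1+\varepsilon)\sigma\sqrt{2\ln k}$. It tends to $1$ for every estimator if $\psi\le(1-\varepsilon)\sigma\sqrt{2\ln k}$.

The edge term in $s^2$ is also sharp. Let $\Phi$ be the standard normal distribution function.

**Theorem 6.2 (The exponent is sharp).** Let $G$ be any $d$-regular bipartite graph, and let $s^2=2\sigma^2+d\gamma^2>0$. There are an instance on $G$ that is $(\beta,1,\psi)$-expansion stable for every $\beta\ge1$, and noise with parameters $\sigma,\gamma$, for which the following holds. The error of every LP solution is at least a binomial random variable with $n/2$ trials and success probability at least $\frac12\Phi(-\psi/s)$.

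Both theorems are proved in Appendix C. We have $\Phi(-\psi/s)=\exp(-(1+o(1))\psi^2/(2s^2))$ as $\psi/s\to\infty$, so the exponent in the first two bounds of Theorem 5.2 cannot be improved. In particular, for $k=n^{o(1)}$, the worst-case threshold for exact recovery by the LP is

$$\psi=(1+o(1))\,s\sqrt{2\ln n}.$$

## 7 Near persistence on the observed instance

The errors in Theorem 6.2 are not caused by relaxation: the observed MAP solution makes them too. We now bound the part that is.

Assume that the observed MAP solution $x^*$ is almost surely unique, as it is when the node noise has no atoms. Let $\mathrm{Gap}$ be the maximum of $\operatorname{err}(\hat x,x^*)$ over all LP solutions $\hat x$ of $\hat\theta$.

**Theorem 7.1 (LP solution versus observed MAP solution).** Let $\bar\theta$ be $\psi$-curved. Suppose that $G$ has maximum degree at most $d$ and girth at least $g\ge3$, and that $\sigma_{u,i}\le\sigma$ and $\gamma_{u,v}\le\gamma$. If

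$$q:=e\,d^2k^2\exp\Big(-\frac{2\psi^2}{9(\sigma^2+d\gamma^2)}\Big)\le\frac12,$$

then $\mathbb E[\mathrm{Gap}]$ and $\mathbb P[\mathrm{Gap}>0]$ are both at most $n\,q^{\lceil g/2\rceil}$.

*Proof (sketch).* Realize $\hat x$ as an optimal labeling of a cover of $G$. Consider the connected regions where this labeling or the lift of $x^*$ differs from the lift of $\bar x$. A region with fewer than $g$ vertices is a copy of an induced tree of $G$, so the two labelings agree on it. Larger regions split into copies of connected sets with at least $g/2$ vertices, and their total margin is nonpositive. Such sets are exponentially rare in their size.

The complete proof is in Appendix D. We note two consequences for fixed $d$ and $k$.

- Under Gaussian node noise alone, the LP is tight with high probability on every graph once $\psi^2\ge(\frac94+\varepsilon)\sigma^2\ln n$. By Theorem 6.1, recovering $\bar x$ requires $\psi^2\ge(4-o(1))\sigma^2\ln n$ in the worst case. So tightness sets in before recovery does.
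- If $g=\Omega(\log n)$, a constant signal-to-noise ratio suffices for the LP to solve the observed instance exactly with high probability. This holds even though $x^*$ may differ from $\bar x$ on linearly many vertices.

For odd $g$ and node noise, the next result shows that the exponent in our bound on $\mathbb P[\mathrm{Gap}>0]$ is optimal up to a factor $9/4$.

**Proposition 7.2.** Fix an odd $g\ge3$, and let $k=g$ and $\gamma=0$. There are $(2,1,\psi)$-expansion stable instances on the $g$-cycle, and atomless node noise with parameter $\sigma$, for which the LP fails to be tight with probability at least $\exp(-(1+o(1))g\psi^2/(4\sigma^2))$ as $\psi/\sigma\to\infty$.

This is also proved in Appendix D.

## 8 Removing the dependence on the degree

Theorem 6.2 shows that the LP needs $\psi$ of order $\gamma\sqrt d$, however large $\beta$ is. This requirement disappears if the observed weights are scaled down before the LP is solved.

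**Theorem 8.1 (Degree-free recovery).** Let $\bar\theta$ be $(\beta,1,\psi)$-expansion stable with $\beta>2$, and put $\eta=\frac12-\frac1\beta$. Suppose that $\sigma_{u,i}\le\sigma$ and $|\tilde w(u,v)|\le B$. On any graph, every LP solution $\hat x$ of the instance $(\hat c,(1-\eta)\hat w)$ satisfies

$$\mathbb E[\operatorname{err}(\hat x)]\le e\,n(k-1)\exp\Big(-\min\Big\{\frac{\psi^2}{4\sigma^2},\ \frac{\eta\psi}{2B}\Big\}\Big).$$

*Proof (sketch).* After scaling, each edge affected by an expansion has slack proportional to $\eta\bar w(u,v)$. Nonnegativity of $\hat w$ forces the variance of its noise to be at most $B\bar w(u,v)$. Each edge's slack therefore pays for its own noise in the exponential moment.

The complete proof is in Appendix E. Appendix C shows that the scaling is necessary, even for bounded noise.

## 9 Conclusion

We determined the worst-case error exponent and the exact recovery threshold of the local LP on noisy stable instances. We also bounded separately the error that is due to relaxation. Two questions remain open: the exact constant in the exponent of Theorem 7.1, and whether an efficient algorithm has a degree-free guarantee at $\beta=2$.

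## References

- S. Arora, C. Daskalakis and D. Steurer (2009). Message passing algorithms and improved LP decoding. *STOC*.
- Y. Bilu and N. Linial (2012). Are stable instances easy? *Combin. Probab. Comput.*
- Y. Fei and Y. Chen (2019). Exponential error rates of SDP for block models: Beyond Grothendieck's inequality. *IEEE Trans. Inf. Theory*. arXiv:1705.08391.
- Y. Fei and Y. Chen (2020). Achieving the Bayes error rate in synchronization and block models by SDP, robustly. *IEEE Trans. Inf. Theory*. arXiv:1904.09635.
- O. Guédon and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*.
- S. Guo, E. X. Fang and J. Lu (2026). Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.
- J. Kleinberg and É. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships. *J. ACM*.
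- H. Lang, D. Sontag and A. Vijayaraghavan (2018). Optimality of approximate inference algorithms on stable instances. *AISTATS*.
- H. Lang, D. Sontag and A. Vijayaraghavan (2019). Block stability for MAP inference. *AISTATS*.
- H. Lang, A. Reddy, D. Sontag and A. Vijayaraghavan (2021a). Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. *AISTATS*. arXiv:2103.00034.
- H. Lang, D. Sontag and A. Vijayaraghavan (2021b). Graph cuts always find a global optimum for Potts models (with a catch). *ICML*.
- K. Makarychev, Y. Makarychev and A. Vijayaraghavan (2014). Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. *SODA*.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*.
- N. Ruozzi and S. Tatikonda (2013). Message-passing algorithms: Reparameterizations and splittings. *IEEE Trans. Inf. Theory*.
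- S. Sanghavi and D. Shah (2005). Tightness of LP via max-product belief propagation. arXiv:cs/0508097.
- P. Vontobel and R. Koetter (2005). Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078.

---

# Supplementary Material

## A Curvature and certificate: details

For an instance $\theta=(c,w)$, a label $i$ and a set $S\subseteq U_i$, define

$$H_i^\theta(S)=\sum_{u\in S}\big(c(u,i)-c(u,\bar x(u))\big)+\tfrac12w(E_i^+(S))-w(E_i^-(S)).$$

The next lemma is the rounding argument of Lang et al. (2021a), written as an integral.

**Lemma A.1 (Level sets).** Let $x\in L(G)$ and $S_{i,t}=\{u\in U_i:x_u(i)>t\}$. Then

$$\operatorname{err}(x)=\sum_i\int_0^1|S_{i,t}|\,dt,\qquad \langle\theta,x-\bar x\rangle\ge\sum_i\int_0^1H_i^\theta(S_{i,t})\,dt.$$

*Proof.* A vertex $u\in U_i$ belongs to $S_{i,t}$ for a set of $t$ of measure $x_u(i)$. This proves the identity, and shows that the node terms on the two sides of the inequality agree. It remains to compare the coefficients of each $w(u,v)$.

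If $\bar x(u)=\bar x(v)=a$, the coefficient on the right is $\frac12\sum_{i\ne a}|x_u(i)-x_v(i)|$. This is at most $\sum_{i\ne j}x_{uv}(i,j)$, the coefficient on the left.

If $\bar x(u)\ne\bar x(v)$, the edge lies in $E_i^-(S_{i,t})$ whenever $t<\min\{x_u(i),x_v(i)\}$. The coefficient on the right is therefore at most $-\sum_ix_{uv}(i,i)$, the coefficient on the left. ∎

Combined with (2) for $\beta=2$, the lemma shows that $(2,1,\psi)$-expansion stable instances are $\psi$-curved.

**Proof of Theorem 4.2.** Let $x$ range over families of vertex distributions. Let $b$ range over families of vectors $b_{uv}=-b_{vu}\in[-\frac12,\frac12]^k$. Both sets are compact and convex. The function

$$\Lambda(x,b)=\sum_{u,i}\bar c(u,i)x_u(i)+\sum_{uv\in E}\bar w(u,v)\langle b_{uv},x_u-x_v\rangle-\psi\operatorname{err}(x)$$

is affine in each argument. Maximizing over $b$ replaces each inner product by $\frac12\|x_u-x_v\|_1$, the cost of an optimal coupling. Curvature therefore gives $\max_b\Lambda(x,b)\ge\langle\bar\theta,\bar x\rangle$ for all $x$. By the minimax theorem, there is a single $b$ such that

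$$\Lambda(x,b)\ge\langle\bar\theta,\bar x\rangle\qquad\text{for all }x.\tag{6}$$

On every edge, $b_{uv}(\bar x(u))-b_{uv}(\bar x(v))\le\mathbb 1[\bar x(u)\ne\bar x(v)]$. Since the weights are positive, (6) at $x=\bar x$ forces equality on every edge. In particular, $\Lambda(\bar x,b)=\langle\bar\theta,\bar x\rangle$.

Define $f_{uv}(i)=b_{uv}(i)-b_{uv}(\bar x(u))$. Then $|f_{uv}(i)|\le1$ and $f_{uv}(\bar x(u))=0$. Also,

$$f_{uv}(i)+f_{vu}(j)=b_{uv}(i)-b_{uv}(j)-\mathbb 1[\bar x(u)\ne\bar x(v)],$$

which implies (3).

Relabeling one vertex $u$ of $\bar x$ with $i\ne\bar x(u)$ changes $\Lambda(\cdot,b)$ by exactly $m_u^{\bar\theta}(i)-\psi$. By (6), this is nonnegative.

Finally, multiply (3) by $w(u,v)x_{uv}(i,j)\ge0$, sum over edges and label pairs, and add the node terms. The result is (4). ∎

## B Generative model: details

**Proof of Theorem 5.3.** Taking $\lambda=1/\psi$ in (5) gives

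$$\psi\,\mathrm{Err}\le\sum_u(\psi-M_u)_+=\max_h\big(\psi|A_h|-m(h)\big),$$

where $h$ ranges over the $k^n$ labelings. By Lemma 5.1, each term in the maximum exceeds $a>0$ with probability at most $\exp(-a^2/(4\sum_us_u^2))$. A union bound with $a^2=4(n\ln k+t)\sum_us_u^2$ proves the first claim.

For the second claim, take $\lambda=2/\psi$. Lemma 5.1 and a union bound over labels give

$$\mathbb E(1-2M_u/\psi)_+=\frac2\psi\int_{\psi/2}^\infty\mathbb P[\psi-M_u>t]\,dt\le\frac2\psi\int_{\psi/2}^\infty\min\{1,ke^{-t^2/(2s_u^2)}\}\,dt.$$

For $a\ge0$, we have $\int_a^\infty e^{-t^2/(2s_u^2)}dt\le s_u\sqrt{\pi/2}\,e^{-a^2/(2s_u^2)}$. The last integral in the display is therefore at most $s_u\sqrt{\pi/2}\,ke^{-\psi^2/(8s_u^2)}$. Splitting it at $s_u\sqrt{2\ln k}$ shows that it is also at most $s_u(\sqrt{2\ln k}+\sqrt{\pi/2})$. Now use $\sqrt{2\ln k}+\sqrt{\pi/2}\le3\sqrt{\ln k}$ for $k\ge2$, and sum over $u$. ∎

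## C Optimality: details

**Proof of Theorem 6.1.** *Upper bound.* By Theorem 4.2,

$$M_u\ge T_u:=\psi+\min_{i\ne\bar x(u)}\tilde c(u,i)-\tilde c(u,\bar x(u)).$$

The $T_u$ are independent, with a common distribution function $F$ satisfying $F(0)=p_k$. If they are all positive, then $\mathrm{Err}=0$ by (5). This has probability $(1-p_k)^n$.

The minimum of $k-1$ standard Gaussians has density $(k-1)\Phi'(t)(1-\Phi(t))^{k-2}$, which is log-concave. Convolutions and distribution functions of log-concave densities are log-concave (Prékopa, 1973). Hence $F$ is log-concave, and $F(t)\le p_ke^{\lambda t}$ for all $t$, where $\lambda=F'(0)/F(0)>0$. It follows that

$$\mathbb E(1-\lambda M_u)_+\le\mathbb E(1-\lambda T_u)_+=\lambda\int_{-\infty}^{1/\lambda}F(t)\,dt\le e\,p_k.$$

Summing over $u$ in (5) gives the bound.

*Lower bound.* Fix $\psi'>\psi$ and draw $\bar x$ uniformly from $[k]^V$. Set $\bar c(u,i)=\psi'\,\mathbb 1[i\ne\bar x(u)]$, and give every edge weight $(\psi'-\psi)/n$. In any allowed perturbation, relabeling a nonempty set $A$ raises the node cost by at least $(\psi'-\psi)|A|$. It saves at most $(n-1)|A|(\psi'-\psi)/n$ on edges. The instance is therefore $(2,1,\psi)$-expansion stable.

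The weights do not depend on $\bar x$. The posterior of $\bar x$ is thus a product over vertices, and its most likely label at $u$ is $\arg\min_i\hat c(u,i)$. Choosing these labels maximizes the probability of exact recovery. It also minimizes the expected error, even among fractional outputs, because the error is affine in the output. This rule errs independently at each vertex, with probability $p_k$ evaluated at $\psi'$. Let $\psi'\downarrow\psi$. ∎

**Two conventions.** The next proof and the proof of Proposition 7.2 give every edge a common large weight $W$.

- *Truncated noise.* Each noise variable is a centered Gaussian conditioned to lie in $(-W,W)$. The conditioning preserves symmetry and can only decrease $\mathbb E\cosh(\lambda X)$. It therefore preserves the sub-Gaussian parameter, and it keeps $\hat w$ positive.
- *Forbidden labels.* We set $\bar c(u,\bar x(u))=0$. A label is *forbidden* at $u$ if it has cost $C$, a finite constant chosen last and very large. No labeling that uses a forbidden label competes with $\bar x$ in an allowed perturbation. No observed LP or MAP solution puts mass on one either: moving mass $\epsilon$ from it to $\bar x(u)$ saves at least $(C-2W)\epsilon$ at the vertex and costs at most $2nW\epsilon$ on edges.

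**Proof of Theorem 6.2.** Let $V_1,V_2$ be the two sides of $G$, each of size $n/2$, and let $\bar x=j$ on $V_j$. Fix $\psi'>\psi$. Set $\bar c(u,2)=dW+\psi'$ for $u\in V_1$, and forbid every other label that differs from $\bar x$.

In any perturbation allowed for any $\beta$, moving a nonempty set $A\subseteq V_1$ to label $2$ costs at least $(dW+\psi'-\psi)|A|$ and saves at most $dW|A|$. This proves stability.

Every LP solution has label $2$ on all of $V_2$. Up to a constant, its objective is then $\sum_{u\in V_1}T_u\,x_u(2)$, where

$$T_u=\psi'+\tilde c(u,2)-\tilde c(u,1)-\sum_{v:\,uv\in E}\tilde w(u,v).$$

Its error is therefore at least the number of $u\in V_1$ with $T_u<0$. The $T_u$ are independent and identically distributed. As $W\to\infty$ and $\psi'\downarrow\psi$, the probability $\mathbb P[T_u<0]$ tends to $\Phi(-\psi/s)$. Suitable choices of $W$ and $\psi'$ give the theorem. ∎

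The same construction works with $\tilde c=0$ and $\tilde w$ uniform on $\{-B,B\}$, where $0<B<W$. For fixed $\psi'$ and $B$, the central limit theorem gives $\mathbb P[T_u<0]\to\frac12$ as $d\to\infty$. Hence Theorem 8.1 is false for the unscaled LP.

## D Near persistence: details

**Proof of Theorem 7.1.** Put $r=\lceil g/2\rceil$. Steps 1–4 are deterministic.

*Step 1: pass to a cover.* The function $\operatorname{err}(\cdot,x^*)$ is affine, so $\mathrm{Gap}$ is attained at a vertex $\hat x$ of $L(G)$. This vertex is rational. Choose a positive integer $N$ such that $N\hat x$ is integral.

Take $N$ copies of each vertex $u$, and give label $i$ to $N\hat x_u(i)$ of them. For each edge $uv$, join the copies of $u$ and $v$ by a perfect matching in which $N\hat x_{uv}(i,j)$ edges have labels $(i,j)$. The marginal constraints make this possible. Call the resulting graph $G'$, its labeling $X$, and its projection $\pi:G'\to G$. Copies inherit their costs and weights from $\hat\theta$.

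Any labeling of $G'$ averages to a point of $L(G)$ with $1/N$ times its objective value. Hence $X$ is an optimal labeling of $G'$. Let $X^*=x^*\circ\pi$ and $\bar X=\bar x\circ\pi$. Then

$$N\cdot\mathrm{Gap}=|\{a:X(a)\ne X^*(a)\}|.$$

Distinct copies of one vertex are at distance at least $g$ in $G'$. Indeed, a path between them projects to a non-backtracking walk that returns to its start, and such a walk contains a cycle.

*Step 2: each region has nonpositive margin.* A *region* is a connected component of the subgraph of $G'$ induced by $\{X\ne\bar X\}\cup\{X^*\ne\bar X\}$. For a region $K$ and $Y\in\{X,X^*\}$, let $\Delta_K(Y)$ be the change in objective when $\bar X$ is replaced by $Y$ on $K$.

The three labelings agree on all neighbors of $K$ outside $K$. Optimality of $X$ therefore gives

$$\Delta_K(X)\le0\qquad\text{and}\qquad\Delta_K(X)\le\Delta_K(X^*).$$

We also have $\Delta_K(X^*)\le0$. To see this, let $D$ be a component of $\{x^*\ne\bar x\}$ in $G$. Since $x^*$ is optimal, replacing $\bar x$ by $x^*$ on $D$ changes the objective by some $\Delta_D\le0$. The set $K\cap\{X^*\ne\bar X\}$ is a union of pairwise nonadjacent sets, each a component of some $\pi^{-1}(D)$. Such a component covers $D$ some number $j\ge1$ of times, and contributes $j\Delta_D\le0$.

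Multiply (3) by the edge weights, sum over the edges meeting $K$, and add the node terms. This gives $\Delta_K(Y)\ge\sum_{a\in K}m_{\pi(a)}(Y(a))$. Consequently,

$$\sum_{a\in K}\big[m_{\pi(a)}(X(a))+m_{\pi(a)}(X^*(a))\big]\le0.\tag{7}$$

*Step 3: $X=X^*$ on small regions.* Suppose that $|K|<g$. Then $\pi$ is injective on $K$, and $\pi(K)$ induces a forest in $G$. The image of a spanning tree of $K$ already connects $\pi(K)$, so it contains every edge of this forest. Thus the edges inside $K$ correspond bijectively to those inside $\pi(K)$, and the same holds for the edges leaving the two sets.

Copy the labels of $X$ on $K$ into $x^*$ on $\pi(K)$. This changes the objective in $G$ by $\Delta_K(X)-\Delta_K(X^*)\le0$. Since $x^*$ is the unique MAP solution, $X=X^*$ on $K$.

*Step 4: split the large regions.* Suppose that $|K|\ge g$. Partition a spanning tree of $K$ into as many subtrees as possible, each with at least $r$ vertices. Call these subtrees *pieces*. No piece contains a path on $2r$ vertices, since deleting the middle edge of that path would split it further. Each piece therefore has diameter at most $2r-2<g$, and $\pi$ is injective on it.

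A *type* is a triple $\tau=(S,h,h')$, where $S$ is a connected set of at least $r$ vertices of $G$, and $h,h':S\to[k]$ satisfy

$$z_u:=\mathbb 1[h(u)\ne\bar x(u)]+\mathbb 1[h'(u)\ne\bar x(u)]\in\{1,2\}\qquad\text{for all }u\in S.$$

Put $Q_\tau=\sum_{u\in S}[m_u(h(u))+m_u(h'(u))]$. Each piece $P$ has a type $\tau(P)$, obtained by projecting $P$ together with its labels under $X$ and $X^*$. Pieces are disjoint and each vertex has $N$ copies, so at most $N$ pieces share a type.

By (7), $\sum_PQ_{\tau(P)}\le0$. Step 3 and the inequality $t\le e^{t-1}$ now give, for any $\lambda\ge0$,

$$\mathrm{Gap}\le\frac1N\sum_P|P|\le\frac1N\sum_P\big(|P|-\lambda Q_{\tau(P)}\big)\le R:=\sum_{\tau=(S,h,h')}e^{|S|-1-\lambda Q_\tau}.$$

If $\mathrm{Gap}>0$, there is at least one piece. Some piece then has $Q_{\tau(P)}\le0$, and so $R\ge1$. It suffices to prove that $\mathbb ER\le nq^r$.

*Step 5: take expectations.* The set of types is not random. Fix a type, set $z_u=0$ outside $S$, and let $\nu^2=\sigma^2+d\gamma^2$.

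The mean of $Q_\tau$ is at least $\psi\sum_uz_u$. The squared coefficients of the node noise at $u$ sum to at most $2z_u^2$. The squared coefficient of $\tilde w(u,v)$ is at most $(z_u+z_v)^2\le2z_u^2+2z_v^2$. Hence $Q_\tau$ is sub-Gaussian with squared parameter $2\nu^2\sum_uz_u^2$.

Take $\lambda=\psi/(3\nu^2)$. Since $3z-z^2=2$ for $z\in\{1,2\}$,

$$\mathbb Ee^{-\lambda Q_\tau}\le\exp\Big(-\frac{\psi^2}{9\nu^2}\sum_{u\in S}(3z_u-z_u^2)\Big)=\exp\Big(-\frac{2\psi^2|S|}{9\nu^2}\Big).$$

A connected set of size $\ell$ is the vertex set of a walk of length $2(\ell-1)$. There are thus at most $nd^{2\ell}k^{2\ell}$ types of size $\ell$, and

$$\mathbb ER\le\frac ne\sum_{\ell\ge r}q^\ell\le\frac{2n}{e}q^r\le nq^r.\qquad∎$$

**Proof of Proposition 7.2.** Use the conventions of Appendix C, with no edge noise and $W\ge2\sigma$. Identify both the vertices and the labels with $\mathbb Z_g$, and let $\bar x(u)=u$. Fix $\psi'>\psi$, set $\bar c(u,u+1)=W+\psi'$, and forbid all labels at $u$ other than $u$ and $u+1$.

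A labeling without forbidden labels is determined by the set $A$ of vertices $u$ that take label $u+1$. The edge $\{u,u+1\}$ is uncut exactly when $u\in A$ and $u+1\notin A$. In an allowed perturbation, such a labeling costs at least $(W+\psi'-\psi)|A|$ more at the vertices and saves at most $W|A|$ on edges. So the instance is stable.

Let $T_u=\psi'+\tilde c(u,u+1)-\tilde c(u,u)$. The observed objective of $A$, relative to that of $\bar x$, is

$$\sum_{u\in A}\big(T_u+W\,\mathbb 1[u+1\in A]\big).$$

Suppose that every $T_u$ lies in $I=[-(1+1/g)\sigma,-\sigma]$. A term of this sum is negative only if $u+1\notin A$, which holds for at most $(g-1)/2$ elements of $A$. Every labeling thus has relative objective at least $-\frac{g^2-1}{2g}\sigma>-g\sigma/2$.

The fractional point $x_u(u)=x_u(u+1)=\frac12$, with optimal couplings, has relative objective $\frac12\sum_uT_u\le-g\sigma/2$. Hence the LP is not tight.

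As $W\to\infty$ and $\psi'\downarrow\psi$, the probability that every $T_u$ lies in $I$ tends to

$$\mathbb P[\mathcal N(\psi,2\sigma^2)\in I]^g=\exp\big(-(1+o(1))g\psi^2/(4\sigma^2)\big).\qquad∎$$

## E Degree-free recovery: details

**Proof of Theorem 8.1.** Let $\kappa=1-\eta$ and $\theta'=(\hat c,\kappa\hat w)$. Note that $\kappa/2-1/\beta=\eta/2$. By (2), for every $i$ and $S\subseteq U_i$,

$$\begin{aligned}H_i^{\theta'}(S)\ge{}&\psi|S|+\sum_{u\in S}\big(\tilde c(u,i)-\tilde c(u,\bar x(u))\big)\\&+\frac12\sum_{uv\in E_i^+(S)}\big(\eta\bar w(u,v)+\kappa\tilde w(u,v)\big)+\sum_{uv\in E_i^-(S)}\big(\eta\bar w(u,v)-\kappa\tilde w(u,v)\big).\end{aligned}$$

Fix an edge and drop it from the notation. We have $(\tilde w+\bar w)(B-\tilde w)\ge0$ and $\mathbb E\tilde w=0$, so $\mathbb E\tilde w^2\le B\bar w$. Recall that $e^t\le1+t+t^2$ for $|t|\le1$. For $0\le\mu\le\eta/B$, this gives

$$\mathbb E\,e^{-\mu(\eta\bar w\pm\kappa\tilde w)}\le\exp\big(-\mu\eta\bar w+\mu^2B\bar w\big)\le1.$$

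Take $\lambda=\min\{\psi/(2\sigma^2),\eta/B\}$, and apply the last bound with $\mu=\lambda/2$ on $E_i^+(S)$ and $\mu=\lambda$ on $E_i^-(S)$. These two edge sets are disjoint, so independence gives

$$\mathbb E\,e^{-\lambda H_i^{\theta'}(S)}\le e^{(-\lambda\psi+\lambda^2\sigma^2)|S|}\le e^{-\lambda\psi|S|/2}.$$

Every LP solution satisfies $\langle\theta',\hat x-\bar x\rangle\le0$. By Lemma A.1,

$$\operatorname{err}(\hat x)\le\operatorname{err}(\hat x)-\lambda\langle\theta',\hat x-\bar x\rangle\le\sum_i\max_{S\subseteq U_i}\big(|S|-\lambda H_i^{\theta'}(S)\big)\le\sum_i\ln\sum_{S\subseteq U_i}e^{|S|-\lambda H_i^{\theta'}(S)}.$$

Finally, Jensen's inequality and $\sum_i|U_i|=n(k-1)$ yield

$$\mathbb E[\operatorname{err}(\hat x)]\le\sum_i|U_i|\ln\big(1+e^{1-\lambda\psi/2}\big)\le e\,n(k-1)\,e^{-\lambda\psi/2}.\qquad∎$$
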